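# Worst-case complexity of the scaled gradient method under Hölder smoothness, up to one iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many iterations the scaled gradient algorithm (SGA) needs on convex functions with $\nu$-Hölder gradient. For normalized step-sizes $h\le 2\nu/(1+\nu)$, the worst-case number is an explicit integer or that integer plus one. The formula extends the Drori–Teboulle bound for $\nu=1$, and the extra iteration cannot be removed for any $\nu<1$. The proof uses a high-order Moreau envelope with a shrinking parameter as a Lyapunov function. The formula stays asymptotically exact for $h\le 4\nu/(1+\nu)$, and this range is maximal when $1/3\le\nu<1$. For the step-size $h=1$ suggested by the descent lemma, it is asymptotically exact if and only if $\nu\ge1/3$. We also show that gradient norms along SGA are monotone up to a dimension-free factor. This gives their sharp last-iterate order, with and without the Kurdyka–Łojasiewicz (KL) inequality.

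## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x)$$

under the following hypothesis.

**Assumption 1.**

- (A1) The function $f:\mathbb R^n\to\mathbb R$ is convex and differentiable, and $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^\nu$ for all $x,y$, where $L>0$ and $\nu\in(0,1]$.
- (A2) The function $f$ has a minimizer $x^*$, with value $f^*$.

Remark 3.4 treats gradients that are only locally Hölder. Throughout, $p:=1+\nu$ and $q:=1+1/\nu$ are conjugate exponents.

Ghaderi, Rahimi, Moreau and Ahookhosh [4] analyze the *scaled gradient algorithm* (SGA). With a constant step-size $\alpha>0$ it reads

$$x^{k+1}=x^k-\alpha\|\nabla f(x^k)\|^{\frac{1-\nu}{\nu}}\nabla f(x^k).$$

Put $h:=\alpha L^{1/\nu}$. They show that the function values decrease for $h<p^{1/\nu}$, with the largest guaranteed decrease at $h=1$. The distance to each minimizer is nonincreasing for $h\le4/q$, with the largest guaranteed decrease at $h=2/q$. They also bound the smallest gradient norm by $O(N^{-1/q})$ and derive rates under the KL inequality. Iterations of this form also appear as rescaled gradient descent [15] and as dual space preconditioning [7].

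We ask how many iterations SGA actually needs, and whether these step-size thresholds are visible in the answer. Define

$$W_N:=\sup\frac{f(x^N)-f^*}{L\|x^0-x^*\|^{p}},\qquad H_N:=\frac1{p\,(1+qNh)^{\nu}},$$

where $\nu$ and $h$ are fixed and the supremum runs over all $n$, $f$, $x^*$ and $x^0\ne x^*$. The value $H_N$ is attained by a one-dimensional function of Huber type.

In the *Lipschitz case* $\nu=1$, Drori and Teboulle [2] proved that $W_N=H_N=1/(4Nh+2)$ for $h\le1$. Other proofs are given in [1, 14], Kim [6] settled all $h<2$, and exact bounds for the gradient norm appear in [10]. This line of work rests on inequalities that are quadratic in the gradients and describe the function class exactly [13].

In the *Hölder case* $0<\nu<1$, the corresponding inequalities are not quadratic, and we know of no exact interpolation conditions. Zoll and Grimmer [16] extend performance estimation to a class containing the Hölder smooth functions and obtain an exactly optimal method for $\nu=0$. Orders of convergence are known for universal methods [8], for adaptive methods [9], and for the last iterate of normalized gradient descent [12]; the orders in [8, 12] are better than that of SGA. For SGA with $h\le 4/q$, the classical descent argument gives the order $N^{-\nu}$. It overestimates the number of iterations by the asymptotic factor $p^q/(1-h^\nu/p)$, which for $h=2/q$ is unbounded as $\nu\to0$. We are not aware of an earlier result that identifies even the leading constant for a gradient method on this class.

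### 1.1 Contribution

**(i) Complexity up to one iteration.** For all $\nu\in(0,1]$, $h\le2/q$ and $N\ge1$, we prove

$$H_N\le W_N\le H_{N-1}.$$

The first inequality is strict for every $\nu<1$ and all large $N$, so the Drori–Teboulle equality itself does not extend.

**(ii) Last-iterate gradient norms.** For $\nu<1$ the gradient norm can increase along SGA. We show that it never grows by more than a dimension-free factor. This gives the sharp order $\|\nabla f(x^N)\|=O(N^{-\nu})$. Under the KL inequality with exponent $\vartheta>1/q$, it improves the decay exponent $\frac{1/q}{q\vartheta-1}$ of [4] to the sharp value $\frac{\vartheta}{q\vartheta-1}$.

**(iii) Long step-sizes.** Let $\nu<1$. We prove that $W_N/H_N\to1$ for $h\le4/q$, and that this fails whenever $h>4/q$ and $h\ge1$. In particular, the behavior of the step-size $h=1$ changes at $\nu=1/3$.

### 1.2 Organization

Section 2 collects notation and basic inequalities. Sections 3, 4 and 5 prove (i), (ii) and (iii), respectively. Section 6 states what remains open.

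## 2 Preliminaries and notation

### 2.1 Notation

Replacing $f$ by $f/L$, we assume $L=1$ unless $L$ is displayed. We set $J(v):=\|v\|^{q-2}v$, so that one step of SGA maps $x$ to

$$x^+:=x-hJ(\nabla f(x)).$$

We write $g^k:=\nabla f(x^k)$, $c:=1-h^\nu/p$, $r_+:=\max\{r,0\}$ and $\ell_z(x):=f(z)+\langle\nabla f(z),x-z\rangle$. Note that $c>0$ exactly when $h<p^{1/\nu}$, and that $4/q<p^{1/\nu}$ for $\nu<1$.

### 2.2 Hölder smoothness and sufficient decrease

**Fact 2.1** ([4, Proposition 3.2 and Theorem 3.12]). *For all $x,y\in\mathbb R^n$,*

$$f(y)\le\ell_x(y)+\tfrac1p\|y-x\|^p,\tag{2.1}$$

$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\tfrac2q\|\nabla f(x)-\nabla f(y)\|^q.\tag{2.2}$$

*Consequently,*

$$f(x^+)\le f(x)-ch\|\nabla f(x)\|^q,\tag{2.3}$$

*and $\|x^+-x^*\|\le\|x-x^*\|$ if $h\le4/q$.*

With $\lambda_k:=h\|g^k\|^{q-2}$, convexity gives, for every $z$,

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-2\lambda_k\big(f(x^k)-f(z)\big)+\lambda_k^2\|g^k\|^2.\tag{2.4}$$

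**Lemma 2.2 (Bounded iterates).** *Let $c>0$, let $f(z)\le f(x^N)$, and put $B:=(f(x^0)-f(z))/(ch)$. Then $\sum_{k<N}\|g^k\|^q\le B$, and $\|x^k-z\|^2\le\|x^0-z\|^2+h^2B^{2/p}$ for $k\le N$.*

*Proof.* Sum (2.3) to get the first claim. Then sum (2.4), using $\lambda_k^2\|g^k\|^2=h^2(\|g^k\|^q)^{2/p}$ and $2/p\ge1$. ∎

### 2.3 The high-order Moreau envelope

Set $Q_0f:=f$ and, for $t>0$,

$$Q_tf(x):=\min_{z}\Big\{f(z)+\frac{\|x-z\|^p}{p\,t^\nu}\Big\}.$$

This is the Hopf–Lax formula [3], known in optimization as the high-order Moreau envelope [5]. It is nonincreasing in $t$. If $z$ is the minimizer and $u:=\nabla f(z)$, we call $(z,u)$ the *proximal pair* of $(x,t)$.

**Lemma 2.3 (Properties of the envelope).** *The following hold for $t>0$.*

*(a) The proximal pair satisfies $x=z+tJ(u)$ and $Q_tf(x)=f(z)+\frac tp\|u\|^q=\ell_z(x)-\frac tq\|u\|^q$.*

*(b) If $\ell\le f$ is affine with slope $v$, then $Q_tf(x)\ge\ell(x)-\frac tq\|v\|^q$.*

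*(c) $Q_tf(x)-f^*\le\dfrac{\|x-x^*\|^p}{p(1+t)^\nu}$, and this also holds for $t=0$.*

*Proof.* Assertion (a) is the optimality condition, and (b) is Young's inequality. For (c), insert $z=x^*+(x-x^*)/(1+t)$ and apply (2.1) at $x^*$. ∎

For $r>0$, the rescaling $f\mapsto r^{-p}f(r\,\cdot)$, $x\mapsto x/r$ preserves Assumption 1 and commutes with SGA and with $Q_t$. We use it to normalize one distance or one gradient.

## 3 Complexity of SGA up to one iteration

### 3.1 Lyapunov decrease

If $f$ is affine along the step and its proximal segment, then $Q_tf(x^+)=Q_{t+qh}f(x)$. We show that the inequality "$\le$" nearly always holds. The obstacle for $\nu<1$ is that (2.2) barely penalizes small oscillations of the gradient. However, an oscillation increases the gradient norm and hence the scaling factor, and this compensates for it once $t$ is not too small.

**Theorem 3.1 (Lyapunov decrease condition).** *Let $0<h\le2/q$, $x\in\mathbb R^n$ and $s\ge1$.*

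*(a) $f(x^+)\le Q_{(2-2/q)h}f(x)$.*

*(b) $Q_{sh}f(x^+)\le Q_{(s+q-e(s))h}f(x)$, where $e(s):=\dfrac{q(q-2)}{2(s+q-1)}\le\dfrac{q-2}2$.*

*(c) In (b), $e(s)$ can be replaced by $0$ if $q\ge4$, or if $2<q<4$ and $s\ge\max\big\{q,\frac{3q}{2(q-2)}\big\}$.*

*Proof.* (a) By (2.3) and Lemma 2.3(b) with $\ell=\ell_x$, we have $f(x^+)\le Q_{qch}f(x)$. Since $h^\nu\le1+\nu(h-1)$,

$$qc=q-(q-1)h^\nu\ge2-h\ge2-2/q.$$

(b) Let $g:=\nabla f(x)$, and let $(z,u)$ be the proximal pair of $(x^+,sh)$. Then $x-z=h(sJ(u)+J(g))$, so (2.2) and $h\le2/q$ give

$$\langle g-u,\,sJ(u)+J(g)\rangle\ge\|g-u\|^q.\tag{3.1}$$

By Lemma 2.3(a),

$$Q_{sh}f(x^+)=\ell_z(x)-h\langle u,J(g)\rangle-\tfrac{sh}q\|u\|^q.$$

Each $v$ in the segment $[u,g]$ is the slope of a convex combination of $\ell_z$ and $\ell_x$, whose value at $x$ is at least $\ell_z(x)$. By Lemma 2.3(b), the inequality $Q_{sh}f(x^+)\le Q_{s'h}f(x)$ therefore follows once

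$$s'\|v\|^q\le s\|u\|^q+q\langle u,J(g)\rangle\quad\text{for some }v\in[u,g].\tag{3.2}$$

If $u=0$, take $v=0$. Otherwise we may assume $\|u\|=1$, since (3.1) and (3.2) are homogeneous. Put

$$G:=\|g\|,\quad\gamma:=G^{q-2},\quad m:=\langle u,g\rangle,\quad w:=\gamma m,\quad\eta:=1-m,\quad\sigma:=1-w.$$

The choice $v=u$ gives (3.2) with $s'=s+q-q\sigma$. Thus (b) and (c) both hold if $\sigma\le0$, and we assume $\sigma>0$ from now on.

Then $\eta>0$, because $m\ge1$ would imply $G\ge1$ and $w\ge1$. In particular $g\ne u$, and (3.1) becomes

$$s\eta\le G^q-w-\|g-u\|^q<\gamma\,(G^2-1+\eta).\tag{3.3}$$

As $s\ge1$, this forces $G>1$, so $\gamma\ge1$. Convexity of $y\mapsto y^{q/2}$ gives

$$\|g-u\|^q=(G^2+1-2m)^{q/2}\ge G^q+\tfrac q2\gamma(1-2m).$$

Substituting this in (3.3), we obtain

$$0<s\eta\le(q-1)w-\tfrac q2\gamma.\tag{3.4}$$

Hence $m>1/2$, so $w\ge m$ and $\sigma\le\eta$. Now (3.4) yields $s\sigma\le(q-1)(1-\sigma)-q/2$. This is $q\sigma\le e(s)$, which proves (b).

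(c) First let $q\ge4$. Then $\gamma\ge G^2$, so

$$\sigma\le\eta-m(G^2-1)\le\eta-\tfrac12(G^2-1).$$

The midpoint $v=(u+g)/2$ satisfies $\|v\|^2=1-\frac\eta2+\frac{G^2-1}4\le1-\frac\sigma2$. Therefore $\|v\|^q\le\exp(-q\sigma/4)\le(1+q\sigma/4)^{-1}$. So (3.2) holds with $s'=s+q$ provided that

$$s+q\le(s+q-q\sigma)(1+q\sigma/4),$$

that is, provided that $s+q-q\sigma\ge4$. This is true because $s\ge1$, $q\sigma\le(q-2)/2$ and $q\ge4$.

Now let $2<q<4$ and $s\ge q$. We show that $\sigma>0$ implies $s<\frac{3q}{2(q-2)}$. By (3.4), $0<w<1$ and $1/m\ge1+\eta$,

$$s\eta\le w\Big(q-1-\frac q{2m}\Big)\le\frac{q-2}2-\frac q2\eta,\qquad\text{so}\qquad\eta\le\frac{q-2}{3q}.$$

Since $w<1$, Bernoulli's inequality gives $m<(G^{-2})^{(q-2)/2}\le1-\frac{q-2}2(1-G^{-2})$. Thus

$$1-G^{-2}<\frac{2\eta}{q-2}\le\frac2{3q},\qquad G^{-q}\ge1-\frac q2(1-G^{-2})>\frac23.$$

Finally, (3.3) gives $s\eta<G^q(1-G^{-2}+\eta)<\frac32\cdot\frac{q}{q-2}\,\eta$, as required. ∎

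### 3.2 Convergence rate and complexity

**Theorem 3.2 (Worst-case rate of SGA).** *For every $h>0$ and $N\ge0$, one has $W_N\ge H_N$. If $h\le2/q$ and $N\ge1$, then*

$$f(x^N)\le Q_{q(N-1)h}f(x^0),\tag{3.5}$$

*and consequently $H_N\le W_N\le H_{N-1}$.*

*Proof.* For the lower bound we adapt the Huber example of [2]. Define $\phi:\mathbb R\to\mathbb R$ by $\phi(0)=0$ and $\phi'(x)=\min\{x_+^\nu,1\}$. It satisfies Assumption 1 with $L=1$ and $x^*=0$. Starting from $x^0=1+qNh$, we get $x^k=x^0-kh\ge1$ for $k\le N$. Hence

$$\phi(x^N)=\tfrac1p+(q-1)Nh=x^0/p=H_N\,(x^0)^p.$$

For the upper bound, put $s_1:=2-2/q\ge1$ and $s_{j+1}:=s_j+q-e_j$. Here $e_j:=0$ if Theorem 3.1(c) applies to $s_j$, and $e_j:=e(s_j)$ otherwise. Theorem 3.1 gives

$$f(x^N)\le Q_{s_1h}f(x^{N-1})\le Q_{s_2h}f(x^{N-2})\le\dots\le Q_{s_Nh}f(x^0).$$

It remains to show that $s_j\ge(j-1)q$. If $q=2$ or $q\ge4$, all $e_j$ vanish and this is clear.

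Let $2<q<4$, and assume $s_i\ge(i-1)q$ for all $i\le j$. For $2\le i\le j$ we have $e_i\le e(q)\le(q-2)/3$, and $e_i=0$ unless $i-1<\frac3{2(q-2)}$. Therefore

$$\sum_{i=1}^je_i\le\frac{q-2}2+\frac12=\frac{q-1}2\le\frac{2(q-1)}q=s_1.$$

So $s_{j+1}\ge jq$, which proves (3.5). Lemma 2.3(c) then gives $W_N\le H_{N-1}$. ∎

Let $\mathcal N(\varepsilon)$ be the least $N$ such that $f(x^N)-f^*\le\varepsilon$ for every instance with constant $L$ and $\|x^0-x^*\|\le R$. By rescaling, it is the least $N$ with $LR^pW_N\le\varepsilon$. Theorem 3.2 thus gives the following.

**Corollary 3.3 (Complexity of SGA).** *If $h\le\frac{2\nu}{1+\nu}$ and $0<\varepsilon\le\frac{LR^{1+\nu}}{1+\nu}$, then $\mathcal N(\varepsilon)\in\{K,K+1\}$, where*

$$K:=\left\lceil\frac{\nu}{(1+\nu)h}\left(\Big(\frac{LR^{1+\nu}}{(1+\nu)\varepsilon}\Big)^{1/\nu}-1\right)\right\rceil.$$

**Remark 3.4 (Local smoothness).** Let $R:=\|x^0-x^*\|$. For $h\le4/q$, the upper bounds of this paper need the Hölder inequality only on the ball $\overline B(x^*;3R)$. Indeed, [4, Proposition 3.2] then gives (2.1) and (2.2) for $x,y\in\overline B(x^*;R)$, because $\|J(\nabla f(x)-\nabla f(y))\|\le2R$. The iterates stay in $\overline B(x^*;R)$ by induction. So do their proximal points, since $\langle x-z,z-x^*\rangle\ge0$ by Lemma 2.3(a).

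### 3.3 The extra iteration is needed

**Theorem 3.5 (Failure of the exact formula).** *Let $\nu<1$ and $h>0$. For all large $N$, an instance in $\mathbb R^3$ shows that $W_N>H_N$. In particular, the value $K+1$ occurs in Corollary 3.3.*

*Proof.* We add a small oscillation to the last step of the Huber example. Write points of $\mathbb R^3$ as $v=(v_\parallel,v_\perp)\in\mathbb R\times\mathbb R^2$, and put

$$\xi:=(1,0),\qquad\zeta:=(-q,1),\qquad b:=(1,q^2+q).$$

Fix $N\ge2$ so large that $\rho:=1+qNh$ satisfies $\rho h(q+2)>\|b\|^2$. Let $\delta\downarrow0$ and $\tau:=(\delta^2+\delta^{q-2})^{1/2}$. Define

$$v_0:=(1,0),\quad v_1:=(1-\delta^2\tau,\,\delta\xi),\quad v_2:=(1,\,\delta\zeta),\quad a:=(1,\,\delta b),$$

and let $C$ be the convex hull of $0,v_0,v_1,v_2$. Set

$$\Omega(v):=\tfrac1q|\langle a,v\rangle|^q+\tfrac{8^q}q\|v_\perp\|^q,\qquad f(x):=\max_{v\in C}\{\langle v,x\rangle-\Omega(v)\}.$$

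Then $f$ is convex and $f\ge0=f(0)$.

*Step 1: Hölder smoothness.* We have $\langle b,\xi\rangle>\|\xi\|^2/2$ and $\langle b,\zeta\rangle>\|\zeta\|^2/2$. Hence, for small $\delta$ and a constant $\kappa>0$ independent of $\delta$,

$$\langle a,v\rangle\ge\|v\|,\qquad\langle v,v'\rangle\ge(1-\kappa\delta^2)\langle a,v\rangle\langle a,v'\rangle\qquad(v,v'\in C).\tag{3.6}$$

Both inequalities hold at the vertices, and they extend to $C$ by convexity and bilinearity.

Take $v\ne v'$ in $C$ with $A:=\langle a,v\rangle\ge A':=\langle a,v'\rangle$. Put $D:=A-A'$ and $d:=\|v-v'\|$. The standard inequality $\langle J(y)-J(y'),y-y'\rangle\ge2^{2-q}\|y-y'\|^q$ gives

$$\langle\nabla\Omega(v)-\nabla\Omega(v'),v-v'\rangle\ge A^{q-2}D^2+4^q\|v_\perp-v'_\perp\|^q.$$

We claim that the right side is at least $d^q$ for small $\delta$. Let $c_0:=2^{-q/(q-2)}$.

- If $d\ge2D$, then $d\le D+2\|v_\perp-v'_\perp\|$ gives $\|v_\perp-v'_\perp\|\ge d/4$.
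- If $d<2D$ and $D\le c_0A$, then $d^q\le2^qD^q\le A^{q-2}D^2$.
- If $D>c_0A$, then (3.6) gives $d^2\le D^2+2\kappa\delta^2AA'$, and so
$$(d/D)^q\le\exp\big(q\kappa\delta^2c_0^{-2}A'/A\big)\le\exp\big((q-2)A'/A\big)\le(A/D)^{q-2}.$$

This proves the claim. The maximizer defining $f(x)$ is therefore unique, and it equals $\nabla f(x)$. It is the point $v\in C$ for which $x-\nabla\Omega(v)$ is normal to $C$ at $v$. By monotonicity of the normal cone,

$$\langle x-x',\nabla f(x)-\nabla f(x')\rangle\ge\|\nabla f(x)-\nabla f(x')\|^q.$$

Thus (A1) holds with $L=1$.

*Step 2: the trajectory.* Put $\beta:=(qN-N+\frac32)h$ and $x^0:=(\rho,\ \delta b+\delta\tau\beta\xi)$. Suppose that $x^k=x^0-khv_0$ for some $k\le N-1$. For $i\in\{0,1\}$, the vector $y:=x^k-\nabla\Omega(v_i)$ satisfies

$$y_\parallel=(qN-k)h+o(1),\qquad y_\perp=\delta\tau\,(\beta\xi+o(1)),$$

because $\delta^3+\delta^{q-1}=o(\delta\tau)$. Hence $\langle y,v_0\rangle>0$, and

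$$\langle y,v_1-v_0\rangle=\delta^2\tau\big((k-N+\tfrac32)h+o(1)\big),\qquad\langle y,v_2-v_0\rangle=\delta^2\tau\,(-q\beta+o(1)).$$

By induction, $g^k=v_0$ for $k\le N-2$, and $g^{N-1}=v_1$. Since $\|v_1\|^{q-2}=1+\frac{q-2}2\delta^2+o(\delta^2)$, we get

$$x^N_\parallel=1+(q-1)Nh-\tfrac{q-2}2h\delta^2+o(\delta^2),\qquad x^N_\perp=\delta\,(b-h\xi+o(1)).$$

Also $\Omega(v_2)=\frac1q+\delta^2\langle b,\zeta\rangle+o(\delta^2)$. Therefore

$$f(x^N)\ge\langle v_2,x^N\rangle-\Omega(v_2)=\frac\rho p+\frac{(q+2)h}2\,\delta^2+o(\delta^2),$$

whereas

$$H_N\|x^0\|^p=\frac\rho p+\frac{\|b\|^2}{2\rho}\,\delta^2+o(\delta^2).$$

By the choice of $N$, the first quantity is larger for small $\delta$. ∎

## 4 Last-iterate gradient norms

For $\nu=1$ and $h\le 2$, gradient norms are nonincreasing. For $\nu<1$ this fails at every step-size, since $\|g^{N-1}\|>\|g^{N-2}\|$ in the preceding example. The next result replaces monotonicity. Its proof uses iterates as comparison points in (2.4), a device familiar from the last-iterate analysis of subgradient methods [11].

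**Theorem 4.1 (Quasi-monotonicity of gradient norms).** *If $0<h<p^{1/\nu}$, then*

$$\|g^N\|\le\frac{\sqrt2}{c^2}\,\|g^j\|\qquad\text{for all }j\le N.$$

*Proof.* After shifting indices and truncating at the largest gradient, we may assume $j=0$ and $\|g^N\|=\max_{k\le N}\|g^k\|>0$. Then $0<\lambda_k\le\lambda_N$ for $k\le N$. Put

$$\Delta_k:=f(x^k)-f(x^{N+1}),\quad T_i:=\sum_{k=i}^N\lambda_k,\quad I_i:=\sum_{k=i}^N\lambda_k\Delta_k,\quad B:=\frac{\lambda_N}c.$$

By (2.3), $\sum_{k=i}^N\lambda_k^2\|g^k\|^2\le B\Delta_i$. Sum (2.4) over $k=i,\dots,N$, once with $z=x^i$ and once with $z=x^{N+1}$, and add the results. The distances cancel, and we obtain

$$2I_i\le(T_i+B)\Delta_i.$$

Consequently, for $i<N$,

$$I_{i+1}=I_i-\lambda_i\Delta_i\le I_i\Big(1-\frac{2\lambda_i}{T_i+B}\Big)\le I_i\Big(\frac{T_{i+1}+B}{T_i+B}\Big)^2.$$

Since $I_N\ge c\lambda_N^2\|g^N\|^2$ and $c\le1$, it follows that

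$$\frac{\Delta_0}{T_0}\ge\frac{2I_0}{(T_0+B)^2}\ge\frac{2I_N}{(\lambda_N+B)^2}\ge\frac{c^3}2\|g^N\|^2.$$

On the other hand, convexity, the Cauchy–Schwarz inequality and (2.3) give

$$\Delta_0\le\|g^0\|\sum_{k=0}^N\lambda_k\|g^k\|\le\|g^0\|\sqrt{T_0\Delta_0/c}.$$

So $\Delta_0/T_0\le\|g^0\|^2/c$, and the claim follows. ∎

**Corollary 4.2 (Sharp last-iterate orders).** *Let $0<h<p^{1/\nu}$ and $R:=\|x^0-x^*\|$.*

*(a) There is $C=C(\nu,h)$ such that $\|g^N\|\le C(R/N)^\nu$ for all $N\ge1$.*

*(b) If $(f(x^k)-f^*)^\vartheta\le\rho\|g^k\|$ for all $k$, where $\rho>0$ and $\vartheta\in(1/q,1)$, then $\|g^N\|=O\big(N^{-\vartheta/(q\vartheta-1)}\big)$.*

*Neither exponent can be improved.*

*Proof.* Put $a_k:=f(x^k)-f^*$. Summing (2.3) from $\lfloor N/2\rfloor$ to $N-1$ and using Theorem 4.1, we get

$$\|g^N\|^q\le\frac{2}{chN}\Big(\frac{\sqrt2}{c^2}\Big)^q a_{\lfloor N/2\rfloor}.\tag{4.1}$$

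Recall that $0\le a_{k+1}\le a_k-\beta a_k^\theta$ with $\theta>1$ implies $a_k\le((\theta-1)\beta k)^{-1/(\theta-1)}$.

For (a), note that $a_0\le R^p/p$. Lemma 2.2 gives $\|x^k-x^*\|\le C_1R$ with $C_1=C_1(\nu,h)$, so $a_k\le C_1R\|g^k\|$. By (2.3), the recursion holds with $\theta=q$ and $\beta=ch(C_1R)^{-q}$. Hence $a_k=O(R^p(1+k)^{-\nu})$, and (4.1) gives (a). For (b), the recursion holds with $\theta=q\vartheta$, and (4.1) again gives the claim.

For sharpness in (a), use $\phi$ from Theorem 3.2 with $x^0=1+Nh$, so that $g^N=1$. For (b), put $r:=\vartheta/(1-\vartheta)>\nu$. Take $f'(x)=\epsilon\min\{x_+,1\}^r$ with $\epsilon$ small, and $x^0=1$. Then $x^{k+1}=x^k-h\epsilon^{1/\nu}(x^k)^{r/\nu}$, so $x^k$ has exact order $k^{-\nu/(r-\nu)}$. Thus $g^k$ has exact order $k^{-\vartheta/(q\vartheta-1)}$. ∎

**Remark 4.3.** For $\vartheta>1/2$, the last example has a Lipschitz gradient, and SGA converges sublinearly on it for every $\nu\in(0,1]$. The statement in [4] on linear convergence for every KL exponent uses $\nu=\vartheta/(1-\vartheta)$, which is admissible only for $\vartheta\le1/2$. We do not use that statement.

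## 5 Long step-sizes

In this section $\nu<1$, so $q>2$.

### 5.1 Step-sizes up to $4/q$

**Lemma 5.1 (Lyapunov decrease for large parameters).** *Let $0<h\le4/q$.*

*(a) For each $t>0$ there is an integer $M=M(\nu,h,t)$ such that $f(x^M)\le Q_tf(x^0)$.*

*(b) For each $\kappa\ge1$ there is $t_0=t_0(\nu,h,\kappa)>0$ with the following property. If $t\ge t_0$ and the proximal pair $(z,u)$ of $(x,t+qh)$ satisfies $\|\nabla f(x)\|\le\kappa\|u\|$, then*

$$Q_tf(x^+)\le Q_{t+qh}f(x).\tag{5.1}$$

*(c) If $h<4/q$, there is $t_0=t_0(\nu,h)>0$ such that (5.1) holds for all $x$ and all $t\ge t_0$.*

*Proof.* If the relevant proximal pair has $u=0$, the starting point is a minimizer and the claims are trivial. Otherwise we rescale so that $\|u\|=1$.

(a) Let $(z,u)$ be the proximal pair of $(x^0,t)$. Then $\|x^0-z\|=t$, and $f(x^0)-f(z)\le t+t^p/p$ by (2.1). Suppose that $f(x^M)>Q_tf(x^0)=f(z)+t/p$. Lemma 2.2 gives $B$ and $D$, depending only on $\nu,h,t$, such that $\sum_{k<M}\|g^k\|^q\le B$ and $\|x^k-z\|\le D$ for $k\le M$. By convexity, $\|g^k\|\ge t/(pD)$ for these $k$. Hence $M\le B(pD/t)^q$, and any larger $M$ has the required property.

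(b) Define $g,G,\gamma,m,w$ as in Theorem 3.1. Since $x-z=(t+qh)u$, inequality (2.2) reads

$$(t+qh)(m-1)\ge\tfrac2q\|g-u\|^q.\tag{5.2}$$

In particular, $G\ge m\ge1$ and $w\ge\gamma\ge1$. Put $\beta:=(q-w)_+\le q-1$ and $z':=z+\beta hu$. The point $z'$ lies on the segment $[z,x]$, so $f(z')\le f(z)+\beta hm$.

Moreover, $x^+-z'=tu+hy$ with $y:=(q-\beta)u-J(g)$. Concavity of $r\mapsto r^{p/2}$ gives

$$\frac{\|tu+hy\|^p}{pt^\nu}\le\frac tp+h(q-\beta-w)+\frac{h^2}{2t}\|y\|^2.$$

Use $z'$ in the definition of $Q_tf(x^+)$, and recall that $Q_{t+qh}f(x)=f(z)+t/p+(q-1)h$. This yields

$$\frac{Q_tf(x^+)-Q_{t+qh}f(x)}h\le\beta(m-1)-(w-1)+\frac h{2t}\|y\|^2.\tag{5.3}$$

Suppose first that $w\le q$. Then $1\le m\le G\le q^{1/(q-2)}$ and $\|y\|^2=\gamma^2(G^2-m^2)\le q^2(G^2-m^2)$. For some $c_q>0$ depending only on $q$,

$$w-1=(m^{q-1}-1)+m(G^{q-2}-m^{q-2})\ge(q-1)(m-1)+c_q(G^2-m^2).$$

So the right side of (5.3) is nonpositive once $t\ge hq^2/(2c_q)$.

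Suppose next that $w>q$. Then $\beta=0$ and $\|y\|^2=q^2-2qw+G^{2q-2}\le G^{2q-2}$. If $G\le\kappa$, it suffices that $t\ge h\kappa^{2q-2}$.

(c) Choose $\kappa>1$ with $\frac4q(1-1/\kappa)^q>h$. Only the case $w>q$, $G>\kappa$ remains. There (5.2) gives

$$w-1\ge\gamma(m-1)\ge\frac{2(1-1/\kappa)^q}{q(t+qh)}\,G^{2q-2}.$$

This is at least $\frac h{2t}G^{2q-2}$ when $t$ exceeds a constant depending only on $\nu$ and $h$. ∎

**Theorem 5.2 (Worst-case rate for long step-sizes).** *If $h<4/q$, there is $M=M(\nu,h)$ such that $H_N\le W_N\le H_{N-M}$ for all $N\ge M$. If $h=4/q$, then $W_N/H_N\to1$.*

*Proof.* Let $h<4/q$. Take $t_0$ from Lemma 5.1(c) and $M=M(\nu,h,t_0)$ from Lemma 5.1(a). Then, for $0\le j\le N-M$,

$$f(x^N)\le Q_{t_0}f(x^{N-M})\le Q_{t_0+q(N-M-j)h}f(x^j).\tag{5.4}$$

Take $j=0$ and apply Lemma 2.3(c).

Now let $h=4/q$. Fix $\epsilon\in(0,1)$ and consider an instance with $\|x^0-x^*\|=1$ and $f(x^N)-f^*\ge H_N$. Let $\epsilon N\le k\le N$ and $0<t\le2qhN$, and let $(z,u)$ be the proximal pair of $(x^k,t)$. By convexity and Fact 2.1,

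$$f(z)-f^*\le\langle u,z-x^*\rangle\le\langle u,x^k-x^*\rangle\le\|u\|.$$

Therefore $H_N\le f(x^k)-f^*\le\|u\|+t\|g^k\|\|u\|^{q-1}$. Corollary 4.2(a) gives $\|g^k\|\le C(\epsilon N)^{-\nu}$, so $U:=N^\nu\|u\|$ satisfies

$$H_1\le N^\nu H_N\le U+2qhC\epsilon^{-\nu}U^{q-1}.$$

Thus $U$ is bounded away from zero, and $\|g^k\|\le\kappa\|u\|$ for some $\kappa=\kappa(\nu,\epsilon)$.

Take $t_0$ from Lemma 5.1(b) and the corresponding $M$. For large $N$, (5.4) holds with $j=\lceil\epsilon N\rceil$. Since $\|x^j-x^*\|\le1$, we get $W_N\le H_{N-M-j}$. Hence $\limsup W_N/H_N\le(1-\epsilon)^{-\nu}$, and $\epsilon$ was arbitrary. ∎

### 5.2 Step-sizes beyond $4/q$

**Theorem 5.3 (Loss of a constant factor).** *If $h>4/q$ and $h\ge1$, then $\liminf_{N\to\infty}W_N/H_N>1$, already for instances in $\mathbb R^2$.*

*Proof.* We build a function on which the first step moves away from a minimizer, and then add a shallow Huber term.

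*Step 1: the first step.* For $v,\theta\in[0,1]$, put

$$\omega_0(v):=\frac{v^q}q,\qquad\omega_1(v):=\frac{(1-v)^q-1+2v}q,\qquad\beta:=\omega_0-\omega_1,\qquad\omega_\theta:=\omega_0-\theta\beta.$$

Then $\beta(0)=\beta(1)=0$ and $|\beta'|\le1$. Also $\omega_\theta'(0)=-\theta(1-2/q)=\omega'_\theta(1)-1$, and

$$(v-\bar v)^{q-1}\le\omega_\theta'(v)-\omega'_\theta(\bar v)\le q(v-\bar v)\qquad(\bar v\le v).\tag{5.5}$$

Since $h>4/q$, we can fix $\epsilon\in(0,\frac14)$ such that

$$b:=1+\epsilon-(1-4\epsilon)(1-2/q)<h/2.$$

Choose a $C^2$ function $\chi:\mathbb R\to[0,1]$ with $0\le\chi'\le1$, with $\chi'=0$ outside $[0,1]$, and with $\chi(\theta)=\theta$ on $[\epsilon,1-\epsilon]$. Let $P$ vanish on that interval and satisfy $P''=|\chi''|$. For small $\delta>0$ and $x=(y,s)$, define

$$F(x):=P(\delta y)+\max_{v\in[0,1]}\big\{vs-\omega_{\chi(\delta y)}(v)\big\}\ge0.$$

The function $F$ is convex, because $P+\beta(v)\chi$ is convex for each $v$. Below, constants in $O(\cdot)$ do not depend on $\delta$ or $N$.

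Let $v(x)$ be the maximizer. The optimality conditions, (5.5) and $|\beta'|\le1$ give

$$|v(x)-v(x')|^{q-1}\le|s-s'|+\delta|y-y'|.$$

We have $\partial_sF=v$ and $\partial_yF=\delta\big(P'(\delta y)+\chi'(\delta y)\beta(v)\big)$. The functions $P'$, $\chi'$ and $\beta$ are bounded and Lipschitz. So $\nabla F$ is $\nu$-Hölder with constant $\Lambda-\delta$, for some $\Lambda=1+O(\delta)$ with $\Lambda>1$.

Let $S:=\{\epsilon\le\delta y\le1-\epsilon\}$ and $a:=(\delta(1-2/q),1)$. On $S$ we have $\nabla F=(\delta\beta(v),v)$ and $\langle a,x\rangle=s-\omega'_{\delta y}(0)$. Hence $F$ and $\nabla F$ vanish on the convex set $Z:=\{x\in S:\langle a,x\rangle\le0\}$. By (5.5),

$$v(x)^{q-1}\le\langle a,x\rangle\le q\,v(x)\qquad\text{if }x\in S\text{ and }0\le\langle a,x\rangle\le1.\tag{5.6}$$

Define $x^*$ by $\delta y=2\epsilon$ and $\langle a,x^*\rangle=-\epsilon$. Define $x^0$ by $\delta y=1-2\epsilon$ and $\langle a,x^0\rangle=1$. Then $\nabla F(x^0)=(0,1)$ and $x^0-x^*=((1-4\epsilon)/\delta,\,b)$. The point $\hat x:=x^0-(0,h)$ lies in $Z$ because $h\ge1$.

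Put $R:=\|x^0-x^*\|$, $D:=\|\hat x-x^*\|$ and $d:=(\hat x-x^*)/D$. The second coordinate of $d$ is $O(\delta)$. For some $c_1>0$ independent of $\delta$,

$$D-R=\frac{h(h-2b)}{D+R}\ge c_1\delta.\tag{5.7}$$

*Step 2: the instance.* Let $h':=h\Lambda^{-1/\nu}$ and $\mu:=(D/(qNh'))^\nu$. Define $\psi$ by $\psi(0)=0$ and $\psi'(r)=\min\{\delta r_+^\nu,\mu\}$, and set

$$f(x):=\Lambda^{-1}\big(F(x)+\psi(\langle d,x-x^*\rangle)\big).$$

Then $f$ satisfies Assumption 1 with $L=1$ and $f^*=f(x^*)=0$. SGA for $f$ with step-size $h$ is SGA for $\Lambda f$ with step-size $h'$. From now on, $o(1)$ refers to $N\to\infty$ with $\delta$ fixed, so $\mu=o(1)$.

We claim that all iterates $x^k$ with $k\ge1$, up to and including the first one in $Z$, satisfy

$$x^k-\hat x=\big(O(\delta^2),O(\delta)\big)+o(1)\tag{5.8}$$

uniformly in $k$. This holds for $x^1=x^0-(0,h')+o(1)$. If $h>1$, then $h'>1$ for small $\delta$. In that case $x^1\in Z$ for large $N$, and the claim is proved.

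Let $h=1$, so that $\langle a,d\rangle=\epsilon/D$. Suppose that $x^1,\dots,x^j$ lie outside $Z$ and within distance $1$ of $\hat x$. For $1\le k\le j$, put

$$v_k:=v(x^k),\qquad r_k:=\langle a,x^k\rangle>0,\qquad\tau_k:=h'\|\nabla F(x^k)+\mu d\|^{q-2}.$$

Then $x^{k+1}=x^k-\tau_k(\nabla F(x^k)+\mu d)$. Since $|\beta(v)|\le v$,

$$r_k-\langle a,x^{k+1}\rangle\ge\tau_k\big(v_k/2+\mu\epsilon/D\big),\qquad r_1=O(\delta)+o(1).\tag{5.9}$$

So $\sum_{k<j}\tau_kv_k\le2r_1$. By (5.6), the last term satisfies $\tau_jv_j\le(2v_j+\mu)^{q-1}=O(r_1)+o(1)$. Hence

$$\sum_{k\le j}\tau_kv_k=O(\delta)+o(1).$$

Next we check that $\mu\sum_{k\le j}\tau_k=o(1)$. The indices with $v_k\ge\sqrt\mu$ contribute at most $\sqrt\mu\sum_{k\le j}\tau_kv_k$. The other indices $k<j$ have $r_k\le q\sqrt\mu$ by (5.6), so by (5.9) they contribute at most $qD\sqrt\mu/\epsilon$. The index $j$ contributes $O(\mu)$.

Summing the steps gives (5.8) for $x^{j+1}$, with constants independent of $j$. In particular $x^{j+1}$ is within distance $1$ of $\hat x$, and the claim follows by induction.

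*Step 3: the slow phase.* Let $\bar x$ be the first iterate in $Z$, if there is one. By (5.8), $\bar x-Dd=x^*+O(\delta)+o(1)$ also lies in $Z$, and hence so does the segment between these two points. Up to time $N$, the iterates after $\bar x$ move along this segment with steps of length $h'\mu^{q-1}=D/(qN)$. Whether or not $Z$ is reached by time $N$, we conclude that

$$\langle d,x^N-x^*\rangle\ge D/p-O(\delta^2)-o(1).$$

Since $\psi(r)\ge\mu\big(r-(\mu/\delta)^{1/\nu}\big)$ and $\mu/\Lambda=(D/(qNh))^\nu$, it follows that

$$\liminf_{N\to\infty}\frac{W_N}{H_N}\ge\frac{D^\nu\,\big(D-O(\delta^2)\big)}{R^{1+\nu}}.$$

By (5.7), this exceeds $1$ for small $\delta$. ∎

Since $4/q\ge1$ exactly when $\nu\ge1/3$, Theorems 5.2 and 5.3 combine as follows.

**Corollary 5.4 (Sharp thresholds).**

*(a) For $\nu\in[\frac13,1)$, one has $W_N/H_N\to1$ if and only if $h\le\frac{4\nu}{1+\nu}$.*

*(b) For $\nu\in(0,1)$ and $\alpha=L^{-1/\nu}$, one has $W_N/H_N\to1$ if and only if $\nu\ge\frac13$.*

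## 6 Conclusion

For $h\le2\nu/(1+\nu)$, the high-order Moreau envelope determines the worst-case complexity of SGA to within one iteration, without exact interpolation conditions. For $1/3\le\nu<1$, the threshold $4\nu/(1+\nu)$, which arises in [4] as a sufficient condition for monotone distances, is exactly where the Huber formula stops being asymptotically correct. The gradient norm attains its sharp order at the last iterate for every $h<(1+\nu)^{1/\nu}$.

Two questions remain open. One is the exact position of $W_N$ between $H_N$ and $H_{N-1}$. The other is the behavior of $W_N/H_N$ when $\nu<1/3$ and $4\nu/(1+\nu)<h<1$.
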